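# Unbiased quadrature with DPPs at the optimal Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one sample of a projection determinantal point process (DPP) can be weighted into an unbiased quadrature rule whose variance adapts to every order of smoothness. The result is a non-asymptotic inequality, valid for any projection DPP and any orthonormal basis. For kernels with polynomially decaying eigenvalues $\sigma_m$ and evenly spread eigenfunctions, $N$ nodes give a mean squared error $\mathcal O(\sigma_N/N)$. On Sobolev spaces this is the minimax Monte Carlo rate $N^{-1-2s/d}$, which published determinantal rules reach only for $s\le1$. The main tool is a centred stochastic integral for projection DPPs whose integrand may depend on the sample. We also give fast weights for Korobov spaces, closed manifolds and orthogonal polynomial ensembles.

## 1 Introduction

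A random quadrature rule estimates an integral by a weighted sum,

$$I(f)=\int_{\mathcal X} fg\,\mathrm d\omega\ \approx\ \hat I(f)=\sum_{i=1}^N w_i f(x_i),\tag{1}$$

where the nodes $x_i$ are random and the weights $w_i$ do not depend on $f$. Plain Monte Carlo has mean squared error of order $N^{-1}$. If $f$ has $s$ square-integrable derivatives in dimension $d$, the best order available to any randomized method is $N^{-1-2s/d}$ [Bak59, Nov88]. It combines a factor $N^{-1}$ from averaging with a factor $N^{-2s/d}$ from smoothness.

Determinantal nodes were introduced to improve on plain Monte Carlo through repulsion [BH20]. Existing weights fall into two families.

* When each weight depends only on its own node, the averaging factor is kept, but the gain from smoothness saturates.
* When the weights come from interpolation, all of the smoothness is used, but the known bounds lose the averaging factor.

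The kernel quadrature of Belhadji, Bardenet and Chainais [BBC19] is in the second family. For a kernel with eigenvalues $\sigma_m$ and tail $r_N=\sum_{m>N}\sigma_m$, they bound the expected squared worst-case error by $\mathcal O(Nr_N)$ and observe $\mathcal O(\sigma_N)$ numerically.

In this paper, we obtain both factors from the same nodes. Our rule is exactly unbiased, has variance $\mathcal O(\sigma_N/N)$ on the unit ball of the reproducing kernel Hilbert space (RKHS), and does not use the eigenvalues. For Sobolev smoothness $s$, the comparison is as follows.

| Determinantal rule | Bound on the mean squared error |
|---|---|
| Kernel weights [BBC19] | $N^{2-2s/d}$ |
| Interpolation weights [EZ60, GBV19, Bel21] | $N^{-2s/d}$ |
| Linear statistics of polynomial or spectral DPPs [BH20, CMA21, TGG26] | $N^{-1-1/d}$ at best |
| Wavelet DPPs [GTG26] | $N^{-1-2\min(s,1)/d}$ |
| This paper | $N^{-1-2s/d}$ for every $s\ge0$ |

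Section 2 reviews earlier work and Section 3 recalls projection DPPs. Section 4 states the main result and constructs the weights. Section 5 gives cheaper weights in three standard settings. The remaining proofs are in the appendix.

**Notation.** The space $(\mathcal X,\omega)$ is a probability space. The real space $\mathbb L_2=\mathbb L_2(\omega)$ is separable, and $(e_m)_{m\ge1}$ is an orthonormal basis of it. When an RKHS $\mathcal F$ is involved, its kernel has the pointwise expansion $k(x,y)=\sum_m\sigma_me_m(x)e_m(y)$ with $\sigma_1\ge\sigma_2\ge\dots>0$ summable. Thus $\|f\|_{\mathcal F}^2=\sum_m\langle f,e_m\rangle^2/\sigma_m$. The mean element is $\mu_g=\int k(\cdot,y)g(y)\,\mathrm d\omega(y)$. The worst-case error of (1) on the unit ball of $\mathcal F$ is $\|\mu_g-\sum_iw_ik(x_i,\cdot)\|_{\mathcal F}$.

## 2 Related work on determinantal quadrature

### 2.1 Linear statistics

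Dividing $fg$ by the intensity of a point process and summing over the nodes gives an unbiased estimator. Bardenet and Hardy [BH20] proved that its variance is of order $N^{-1-1/d}$ for orthogonal polynomial ensembles. The same exponent holds on tori [CMA21] and on manifolds [TGG26]. More localized DPPs do better, namely Bergman ensembles [LB24] and wavelet ensembles [TGBG26, GTG26]. In particular, [GTG26] reaches the minimax rate on closed manifolds for $0<s\le1$. Section 3 explains why linear statistics stop there.

### 2.2 Interpolation weights

The closest precursor of our rules is the following classical result, stated in the notation of Section 3.

**Proposition 1** ([EZ60]; see [GBV19]). *Interpolate $f\in\mathbb L_2$ at the nodes of a projection DPP by an element of $\operatorname{Span}(\psi_1,\dots,\psi_N)$. The coefficient of $\psi_n$ has mean $\langle f,\psi_n\rangle$ and variance at most $\|f-Pf\|^2$. Equality holds if the density of the DPP is almost everywhere positive.*

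With $\psi_n=e_n$, the variance on the unit ball of $\mathcal F$ is at most $\sigma_{N+1}$, and the equality case rules out an extra factor $1/N$. Belhadji [Bel21] used this rule to improve the worst-case bound of [BBC19] to $\mathcal O(r_N)$. The worst-case rate $\mathcal O(\sigma_N)$ was obtained in [BBC20] for a different distribution, continuous volume sampling.

### 2.3 Independent batches

The rate $\sigma_N/N$ is known for other designs. One batch of nodes approximates $f$, and an independent batch integrates the residual. The approximation can itself be built by repeatedly correcting residuals with fresh batches [WW07, Kri19]; see also [DC22].

We borrow this multilevel idea. The difficulty is that a DPP sample cannot be split into independent batches: once some nodes are revealed, the intensity of the others changes, and it vanishes at the revealed nodes.

## 3 Projection determinantal point processes

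Let $\psi_1,\dots,\psi_N$ be orthonormal in $\mathbb L_2$, and let $P$ be the orthogonal projection onto their span $\mathcal H$. Put

$$\mathfrak K(x,y)=\sum_{n\le N}\psi_n(x)\psi_n(y),\qquad \kappa(x)=\mathfrak K(x,x),\qquad \Omega(\boldsymbol x)=\frac{\operatorname{Det}\boldsymbol E(\boldsymbol x)}{\sqrt{N!}},$$

where $\boldsymbol E(\boldsymbol x)=(\psi_n(x_i))_{n,i\le N}$. The projection DPP onto $\mathcal H$ is the random vector $\boldsymbol x=(x_1,\dots,x_N)$ with density $\Omega^2$ with respect to $\omega^{\otimes N}$ [HKPV06]. Its intensity is $\kappa$, which we assume positive almost everywhere. The process used in [BBC19] has $\psi_n=e_n$.

A folklore computation shows why linear statistics saturate. On the torus $\mathbb T^d$, with $\kappa\equiv N$,

$$\operatorname{Var}\Big(\frac1N\sum_if(x_i)\Big)=\frac1{2N^2}\iint (f(x)-f(y))^2\,\mathfrak K(x,y)^2\,\mathrm dx\,\mathrm dy.$$

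The probability density $\mathfrak K(x,\cdot)^2/N$ is bounded by $N$, so half of its mass lies at distance at least $cN^{-1/d}$ from $x$. Summing the identity over the sines and cosines of the coordinates shows that one of these smooth functions has variance at least $c'N^{-1-2/d}$.

We shall represent random variables by antisymmetric functions. Let $\mathcal A$ be the antisymmetric subspace of $\mathbb L_2(\omega^{\otimes N})$. For $\Phi\in\mathcal A$, the ratio $\Phi/\Omega$ is almost surely defined, and

$$\mathbb E[\Phi/\Omega]=\langle\Phi,\Omega\rangle,\qquad \mathbb E[(\Phi/\Omega)^2]\le\|\Phi\|^2.\tag{2}$$

Let $P_i$ denote $P$ acting on the $i$-th variable, and set

$$\mathcal N=\sum_{i\le N}(1-P_i).$$

This operator preserves $\mathcal A$ and has spectrum in $\{0,\dots,N\}$. In the physics of fermions, it counts the excitations above $\Omega$; see for instance [BPS14]. Let $\mathcal A_j\subset\mathcal A$ be the sum of its eigenspaces with eigenvalue at most $j$. In particular, $\Omega\in\mathcal A_0$.

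## 4 Unbiased quadrature with projection DPPs

### 4.1 Main result

The basis and the DPP are compared through the ratios

$$\theta_m=\Big\|\frac{e_1^2+\dots+e_m^2}{\kappa}\Big\|_\infty\in(0,\infty].$$

Since $\int\kappa\,\mathrm d\omega=N$, we always have $\theta_m\ge m/N$. In the examples below, $\theta_m$ is of order $m/N$.

**Theorem 1.** *Let $\boldsymbol x$ be any projection DPP, let $(e_m)$ be any orthonormal basis of $\mathbb L_2$, and assume that $g^2/\kappa$ is bounded. The weights (9) below satisfy, for every $f\in\mathbb L_2$,*

$$\mathbb E\,\hat I(f)=I(f),\qquad \operatorname{Var}\hat I(f)\le 32\,\Big\|\frac{g^2}{\kappa}\Big\|_\infty\sum_{m\ge1}2^{-1/(8\theta_m)}\,\langle f,e_m\rangle^2.\tag{3}$$

When $\kappa$ is of order $N$, the prefactor is the Monte Carlo factor $1/N$. When $\theta_m$ is of order $m/N$, the $m$-th coefficient of $f$ is further damped by $e^{-cN/m}$. For kernels, this gives the following.

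**Corollary 1.** *Assume that $g$ is bounded and that, for all $m$,*

$$\kappa\ge N/A,\qquad e_1^2+\dots+e_m^2\le Am,\qquad \sigma_m\le B\sigma_{2m}.\tag{4}$$

*Then, with $C$ depending only on $A$ and $B$, the unbiased rule of Theorem 1 satisfies*

$$\operatorname{Var}\hat I(f)\le C\|g\|_\infty^2\,\frac{\sigma_N}{N}\,\|f\|_{\mathcal F}^2,\tag{5}$$

$$\mathbb E\,\Big\|\mu_g-\sum_iw_ik(x_i,\cdot)\Big\|_{\mathcal F}^2\le C\|g\|_\infty^2\Big(\sigma_N+\frac{r_N}{N}\Big).\tag{6}$$

The weights do not depend on $(\sigma_m)$, so one rule satisfies these bounds for all such spectra at once. The proof of (5) does not use summability of $(\sigma_m)$.

Take $\psi_n=e_n$. The first two conditions in (4) hold for the trigonometric basis of $\mathbb T^d$, listed with the constant first and then in cosine–sine pairs. This covers the periodic Sobolev and Korobov spaces of [BBC19]. They also hold for Laplace eigenfunctions on a closed connected manifold, where $e_1^2+\dots+e_m^2\asymp m$ by the local Weyl law [Hör68]. With $\sigma_m\asymp m^{-2s/d}$, the bound (5) is the minimax rate $N^{-1-2s/d}$.

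In these examples $r_N=\mathcal O(N\sigma_N)$. The kernel weights minimize the norm in (6), so the worst-case rate observed in [BBC19] for these spaces follows as a by-product.

No bound in terms of the spectrum can improve on the order of (5).

**Proposition 2.** *For every summable non-increasing positive sequence $(\sigma_m)$, there is a kernel with these eigenvalues and with $|e_m|\equiv1$ for which the following holds. For $g\equiv1$, every randomized algorithm using $N$ function values has mean squared error at least $\sigma_{4N}/(8N)$ on some $f$ with $\|f\|_{\mathcal F}\le1$.*

### 4.2 Bounding the variance under the DPP

The proof of Theorem 1 has two steps. We first define a way of summing a sample-dependent function over the nodes without bias. We then use it to correct the rule repeatedly on the same nodes.

#### 4.2.1 A centred integral for sample-dependent integrands

Let $U:\mathcal X\to\mathcal A$ be measurable with $\int\kappa\|U\|^2\,\mathrm d\omega<\infty$. Write $U(y;\boldsymbol x)$ for the value of $U(y)$ at $\boldsymbol x$. Let $\boldsymbol x^{i\to z}$ be $\boldsymbol x$ with $x_i$ replaced by $z$. Define

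$$(\mathbf QU)(\boldsymbol x)=\sum_{i\le N}\int\mathfrak K(x_i,z)\,U(x_i;\boldsymbol x^{i\to z})\,\mathrm d\omega(z),\qquad \mathbf DU=\mathbf QU-\int\kappa(y)\,U(y)\,\mathrm d\omega(y).\tag{7}$$

To interpret this, take $U(y;\boldsymbol x)=u(y,\boldsymbol x)\Omega(\boldsymbol x)$. Let $\ell_i(z)=\Omega(\boldsymbol x^{i\to z})/\Omega(\boldsymbol x)$ be the $i$-th Lagrange function in $\mathcal H$. Then

$$\frac{\mathbf QU}{\Omega}=\sum_i\int u(x_i,\boldsymbol x^{i\to z})\,\mathfrak K(x_i,z)\,\ell_i(z)\,\mathrm d\omega(z).$$

The signed density $\mathfrak K(x_i,\cdot)\ell_i$ has total mass $\ell_i(x_i)=1$. So node $i$ is resampled from this signed density before $u$ is evaluated at $x_i$. If $u$ does not depend on $\boldsymbol x$, we recover a linear statistic.

**Lemma 1.** *We have $\mathbf DU\in\mathcal A$, and for all $\Phi\in\mathcal A$,*

$$\langle\Phi,\mathbf DU\rangle^2\le 2\,\langle\Phi,\mathcal N\Phi\rangle\int\kappa\,\|U\|^2\,\mathrm d\omega.$$

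*In particular, $\langle\Omega,\mathbf DU\rangle=0$. If $U$ takes its values in $\mathcal A_{j-1}$, then*

$$\mathbf DU\in\mathcal A_j\qquad\text{and}\qquad\|\mathbf DU\|^2\le2j\int\kappa\,\|U\|^2\,\mathrm d\omega.$$

The proof is in Appendix A.1. Thus using the sample for the $j$-th time creates no bias and costs only a factor $2j$ in the variance bound, whatever the value of $N$.

#### 4.2.2 Correcting the residual

Let $m_j$ be the number of indices $m$ with $\theta_m\le1/(8j)$. Let $\Pi_j$ be the orthogonal projection onto $\operatorname{Span}(e_1,\dots,e_{m_j})$, with kernel $K_j$. Since $\theta_1\ge1/N$, we have $\Pi_J=0$ for $J=\lfloor N/8\rfloor+1$.

Define $\mathcal A$-valued residuals by

$$R_0(y)=g(y)\,\Omega,\qquad R_j(y)=-\sum_{m\le m_j}e_m(y)\,\mathbf D\Big[\frac{e_mR_{j-1}}{\kappa}\Big]=-\mathbf D\Big[\frac{K_j(y,\cdot)R_{j-1}}{\kappa}\Big].\tag{8}$$

With $R=R_0+\dots+R_{J-1}$, the weights are

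$$w_i(\boldsymbol x)=\frac{1}{\kappa(x_i)\,\Omega(\boldsymbol x)}\int\mathfrak K(x_i,z)\,R(x_i;\boldsymbol x^{i\to z})\,\mathrm d\omega(z).\tag{9}$$

The term $R_0$ alone gives the weights $g(x_i)/\kappa(x_i)$ of [BH20].

*Proof of Theorem 1.* Put $a=\|g^2/\kappa\|_\infty$. We claim that, for almost every $y$,

$$R_j(y)\in\mathcal A_j,\qquad\|R_j(y)\|^2\le4^{-j}a\,\kappa(y).\tag{10}$$

This is clear for $j=0$. Suppose it holds for $j-1$. Lemma 1 then gives, for every $h\in\mathbb L_2$,

$$\mathbf D[hR_{j-1}/\kappa]\in\mathcal A_j,\qquad\|\mathbf D[hR_{j-1}/\kappa]\|^2\le2j\,4^{1-j}a\,\|h\|^2.\tag{11}$$

Take $h=K_j(y,\cdot)$. Its squared norm is $K_j(y,y)\le\kappa(y)/(8j)$, which proves (10) for $j$.

Next, (8) gives $\int fR_j\,\mathrm d\omega=-\mathbf D[(\Pi_jf)R_{j-1}/\kappa]$. Together with (7), this yields

$$\mathbf Q\Big[\frac{fR_{j-1}}\kappa\Big]=\int fR_{j-1}\,\mathrm d\omega-\int fR_j\,\mathrm d\omega+\mathbf D\Big[\frac{(f-\Pi_jf)R_{j-1}}\kappa\Big].$$

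Sum over $1\le j\le J$. By (9), the left side becomes $\hat I(f)\,\Omega$. The integrals telescope and $R_J=0$, so

$$\big(\hat I(f)-I(f)\big)\,\Omega=\sum_{j=1}^J\mathbf D\Big[\frac{(f-\Pi_jf)R_{j-1}}\kappa\Big]\qquad\text{on }\{\Omega\ne0\}.$$

Every term on the right is orthogonal to $\Omega$, so the rule is unbiased by (2). Using (2), (11) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}\hat I(f)\le a\Big(\sum_{j\le J}\sqrt{2j}\;2^{1-j}\|f-\Pi_jf\|\Big)^2\le 8a\sum_{j\le J}2^{1-j}\|f-\Pi_jf\|^2,$$

because $\sum_{j\ge1}2j\,2^{1-j}=8$.

The coefficient $\langle f,e_m\rangle^2$ appears in the $j$-th term exactly when $j>t$, where $t=1/(8\theta_m)$. Since $\sum_{j>t}2^{1-j}\le4\cdot2^{-t}$, we obtain (3). ∎

### 4.3 Discussion

The operator $\mathbf D$ is a determinantal counterpart of the Kabanov–Skorokhod integral of a Poisson process [Las16], in which node $i$ is simply deleted. Iterating that deletion leads to U-statistics such as those used for higher-order bias correction [RLTV08]. For a DPP, deletion leaves a bias because the other nodes still carry information about $x_i$. The signed resampling in (7) removes this bias exactly.

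Theorem 1 constrains the DPP only through its intensity. The nodes can therefore be drawn without diagonalizing the RKHS kernel, from any convenient ensemble with $\kappa\ge N/A$. The ground set may also be finite.

The weights (9) are explicit, but they involve nested integrals, and we have no polynomial-time algorithm for them in general. The next section gives other weights that are cheap in the usual examples.

## 5 Examples with fast weights

In this section $g\equiv1$. A smooth $g$ can be absorbed into $f$.

### 5.1 The periodic Sobolev space and the Korobov space

Let $\omega$ be uniform on $\mathbb T^d$. Let $\boldsymbol x$ be the projection DPP onto the span of any $N$ characters, with density $|\Omega|^2$. Enumerate $\mathbb Z^d$ as $\xi_1=0,\xi_2,\dots$, for instance by decreasing eigenvalue. Put

$$S_j=\{\xi_m:m\le2^{-j}N\},\qquad J=\lfloor\log_2N\rfloor+1.$$

Here translation invariance takes care of the bias, so the resampling in (7) can be skipped. Starting from $\rho_0\equiv1$, define measures $\eta_j$ and trigonometric polynomials $\rho_j$ by

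$$\eta_j=\rho_{j-1}\,\omega-\frac1N\sum_i\rho_{j-1}(x_i)\,\delta_{x_i},\qquad\rho_j(x)=\sum_{\xi\in S_j}\hat\eta_j(\xi)\,e^{2\pi\mathrm i\xi\cdot x}.\tag{12}$$

**Theorem 2.** *The weights $w_i=N^{-1}\operatorname{Re}\sum_{j=0}^{J-1}\rho_j(x_i)$ give an unbiased rule. For every $b>0$ and every real $f\in\mathbb L_2$,*

$$\operatorname{Var}\hat I(f)\le\frac{C_b}N\sum_{m\ge2}\min(1,m/N)^b\,|\hat f(\xi_m)|^2,$$

*where $C_b$ depends only on $b$.*

For fixed $d$, these weights cost $\mathcal O(N^2)$ operations. On the unit ball of the Korobov space of order $s$, the variance is $\mathcal O\big(N^{-1-2s}(\log N)^{2s(d-1)}\big)$. The power of $N$ is optimal. The logarithm can be avoided with randomized Frolov nodes [Ull17].

### 5.2 Closed manifolds

The last two examples use a single matrix inversion. Let $\Gamma(x,y)=\sum_{n\le N}a_n(x)\psi_n(y)$, with bounded functions $a_n$, and set

$$w_i=\int\Gamma(x_i,y)\,\ell_i(y)\,\mathrm d\omega(y)=\sum_{n\le N}\big(\boldsymbol E(\boldsymbol x)^{-1}\big)_{in}\,a_n(x_i).\tag{13}$$

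**Proposition 3.** *For every $f\in\mathbb L_2$, the weights (13) satisfy*

$$\mathbb E\,\hat I(f)=\int f(x)\,\Gamma(x,x)\,\mathrm d\omega(x),\qquad\operatorname{Var}\hat I(f)\le\sum_{n\le N}\|(1-P)(fa_n)\|^2.$$

The choice $\Gamma(x,y)=\mathfrak K(x,y)/\kappa(x)$ gives the linear statistic of [BH20]. The choice $\Gamma(x,y)=\psi_n(y)$ gives the rule of Proposition 1. We use a kernel between the two, concentrated near the diagonal but built from the lower half of the frequencies only.

Let $\mathcal X$ be a smooth closed connected Riemannian manifold of dimension $d$, with normalized volume $\omega$. Write $\Delta e_m=\lambda_m^2e_m$ with $0=\lambda_1<\lambda_2\le\cdots$. Take $\psi_n=e_n$ and $\lambda=\lambda_{N+1}$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes beyond $1/2$. Put

$$\beta(x)=\sum_n\chi(\lambda_n/\lambda)\,e_n(x)^2,\qquad a_n=\chi(\lambda_n/\lambda)\,e_n/\beta.$$

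**Theorem 3.** *With this choice, the rule (13) is unbiased. For every $s\ge0$,*

$$\operatorname{Var}\hat I(f)\le C\,N^{-1-2s/d}\,\|f\|_{H^s}^2,$$

*where $C$ depends only on $s$, $\chi$ and the manifold.*

### 5.3 Orthogonal polynomial ensembles

Let $\mathcal P_q$ be the space of polynomials of total degree at most $q$, where $q\ge1$. Let $L$ be the largest odd integer with $d(L-1)\le q/2$, and define

$$\Gamma(x,y)=v\Big(\frac{|x-y|}{2\sqrt d}\Big)^d,\qquad v(t)=\frac{\sin(L\arcsin t)}{Lt}.\tag{14}$$

Damping Lagrange polynomials by a peaked polynomial is an old device of interpolation theory [Erd43].

**Theorem 4.** *Let $\omega$ be a probability measure on $[-1,1]^d$ that gives mass at most $Mr^\alpha$ to every ball of radius $r$, where $0<\alpha\le d$. Assume that $\mathcal H$ contains $\mathcal P_q$. Then the rule (13)–(14) is unbiased, and*

$$\operatorname{Var}\hat I(f)\le C_d\,M\,q^{-\alpha}\inf_{p\in\mathcal P_{\lfloor q/2\rfloor}}\|f-p\|^2.$$

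*In particular, the rule is almost surely exact on $\mathcal P_{\lfloor q/2\rfloor}$.*

For a bounded density, take $\alpha=d$ and $q\asymp N^{1/d}$, as in the ensembles of [BH20]. Jackson's inequality then gives the variance $\mathcal O(N^{-1-2s/d})$ for $f\in H^s([-1,1]^d)$. The density need not be smooth, positive or of product form.

## 6 Conclusion

A single projection DPP sample supports an unbiased rule with variance $\mathcal O(\sigma_N/N)$ under (4), and this is the minimax order for every Sobolev smoothness. The saturation of earlier determinantal estimators therefore comes from their weights.

Three questions remain. Can the general weights (9) be replaced by weights computable in polynomial time? Does the exactness in Theorem 4 extend, with comparable variance, to every subspace of $\mathcal H$ with a small ratio $\theta$? Finally, Corollary 1 does not cover exponentially decaying spectra such as that of the Gaussian kernel, and we do not know the sharp variance there.

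## A Proofs of our results

### A.1 Proof of Lemma 1

**Step 1: a family of projections.** Fix $y$ with $\kappa(y)>0$. Let $\pi^y$ be the orthogonal projection onto the line spanned by $\mathfrak K(y,\cdot)$, a function of squared norm $\kappa(y)$. Let $\pi_i^y$ denote $\pi^y$ acting on the $i$-th variable.

For $\Phi\in\mathcal A$ and $i\ne l$, the function $\pi_i^y\pi_l^y\Phi$ is both symmetric and antisymmetric in $(x_i,x_l)$, so it vanishes. Hence $n_y=\sum_i\pi_i^y$ is an orthogonal projection on $\mathcal A$.

The operator $\kappa(y)\pi^y$ has kernel $\mathfrak K(z,y)\mathfrak K(y,z')$, so $\int\kappa(y)\pi^y\,\mathrm d\omega(y)=P$. Since $\int\kappa\,\mathrm d\omega=N$, it follows that

$$\int\kappa(y)\,\|(1-n_y)\Phi\|^2\,\mathrm d\omega(y)=\langle\Phi,\mathcal N\Phi\rangle.\tag{15}$$

**Step 2: splitting off one variable.** Define functions of $N-1$ variables by

$$b_y\Phi=\sqrt N\int\mathfrak K(y,z)\,\Phi(z,\cdot)\,\mathrm d\omega(z),\qquad\Phi_y^\perp=\sqrt N\,\big((1-P_1)\Phi\big)(y,\cdot).$$

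Then $\sqrt N\,\Phi(y,\cdot)=b_y\Phi+\Phi_y^\perp$ for almost every $y$. By antisymmetry, for $\Phi,\Psi\in\mathcal A$,

$$\langle b_y\Phi,b_y\Psi\rangle=N\kappa(y)\langle\Phi,\pi_1^y\Psi\rangle=\kappa(y)\langle\Phi,n_y\Psi\rangle,\tag{16}$$

$$\int\|\Phi_y^\perp\|^2\,\mathrm d\omega(y)=N\|(1-P_1)\Phi\|^2=\langle\Phi,\mathcal N\Phi\rangle.\tag{17}$$

**Step 3: the inequality.** The first summand of $\mathbf QU$ is

$$S(\boldsymbol x)=N^{-1/2}\big(b_{x_1}U(x_1)\big)(x_2,\dots,x_N).$$

It is square integrable by (16), and it is antisymmetric in $x_2,\dots,x_N$. For $i\ge2$, the $i$-th summand is $-S$ with $x_1$ and $x_i$ exchanged. Therefore $\mathbf QU\in\mathcal A$, and

$$\langle\Phi,\mathbf QU\rangle=N\langle\Phi,S\rangle=\int\langle b_y\Phi+\Phi_y^\perp,\ b_yU(y)\rangle\,\mathrm d\omega(y).$$

The integral $\int\kappa U\,\mathrm d\omega$ converges in $\mathcal A$ because $\kappa\omega$ is a finite measure. Subtracting it and using (16), we get

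$$\langle\Phi,\mathbf DU\rangle=\int\Big[\langle\Phi_y^\perp,b_yU(y)\rangle-\kappa(y)\big\langle(1-n_y)\Phi,\,(1-n_y)U(y)\big\rangle\Big]\,\mathrm d\omega(y).$$

Apply the Cauchy–Schwarz inequality to both terms together. By (15) and (17), the factors involving $\Phi$ contribute $2\langle\Phi,\mathcal N\Phi\rangle$. By (16), the factors involving $U$ contribute

$$\int\kappa(y)\big(\|n_yU(y)\|^2+\|(1-n_y)U(y)\|^2\big)\,\mathrm d\omega(y)=\int\kappa\,\|U\|^2\,\mathrm d\omega.$$

This proves the inequality. Since $\mathcal N\Omega=0$, it gives $\langle\Omega,\mathbf DU\rangle=0$.

**Step 4: counting excitations.** Suppose that $U$ takes values in $\mathcal A_{j-1}$, and put $\mathcal N'=\sum_{i\ge2}(1-P_i)$. The operators $\mathcal N$ and $\mathcal N'$ commute, and $\mathcal N'\le\mathcal N\le\mathcal N'+1$.

Each $U(y)$ thus lies in the spectral subspace $\{\mathcal N'\le j-1\}$. Since $b_y$ acts only on the first variable, $S$ lies there too. Hence $S$ lies in $\{\mathcal N\le j\}$, and so do its permuted copies. This shows that $\mathbf DU\in\mathcal A_j$. Taking $\Phi=\mathbf DU$ in the inequality gives the last claim. ∎

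### A.2 Proof of Corollary 1

By (4), $\theta_m\le A^2m/N$ and $\|g^2/\kappa\|_\infty\le A\|g\|_\infty^2/N$. For $m\le N$, iterating $\sigma_m\le B\sigma_{2m}$ gives $\sigma_m\le B(N/m)^{\log_2B}\sigma_N$. For $m>N$, we have $\sigma_m\le\sigma_N$. Therefore

$$\sup_m\ \sigma_m\,2^{-N/(8A^2m)}\le C\sigma_N,$$

and (5) follows from (3).

Since $(\sqrt{\sigma_m}\,e_m)$ is an orthonormal basis of $\mathcal F$, the left side of (6) equals $\sum_m\sigma_m\operatorname{Var}\hat I(e_m)$. By (5), each term with $m\le N$ is at most $C\|g\|_\infty^2\sigma_N/N$. By (3), each other term is at most $32A\|g\|_\infty^2\sigma_m/N$. Summing gives (6). ∎

### A.3 Proof of Proposition 2

This is Bakhvalov's argument. Let $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform measure. Let $(e_m)$ be the Walsh functions, ordered so that the first $2^l$ span the functions of the first $l$ coordinates.

Choose $M=2^l$ with $2N\le M<4N$. Let $f$ equal $\pm\sqrt{\sigma_M}$, with independent uniform signs, on the $M$ corresponding cells. Then $\|f\|_{\mathcal F}\le1$.

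Condition on the internal randomness of the algorithm and on the values it observes. At least $M/2$ signs remain independent and uniform, so the conditional variance of $I(f)$ is at least $\sigma_M/(2M)\ge\sigma_{4N}/(8N)$. Some choice of signs therefore has at least this mean squared error. ∎

### A.4 Proof of Theorem 2

Taking real parts preserves unbiasedness and cannot increase the error for real $f$. We may therefore use the complex weights $w_i=N^{-1}\sum_{j<J}\rho_j(x_i)$.

**Step 1: reduction to one frequency.** Let $\varepsilon=\omega-\sum_iw_i\delta_{x_i}$. Summing (12) and using $\rho_J=0$ gives

$$\hat\varepsilon(\xi)=\sum_{1\le j\le J,\ \xi\notin S_j}\hat\eta_j(\xi).\tag{18}$$

For $\xi=0$, only $j=J$ occurs. Since $\rho_{J-1}$ is constant, $\hat\varepsilon(0)=0$.

Translating all nodes by $t$ preserves their law and multiplies $\hat\varepsilon(\xi)$ by $e^{-2\pi\mathrm i\xi\cdot t}$. The variables $\hat\varepsilon(\xi)$ are therefore centred and mutually orthogonal. The weights are bounded and each node is uniformly distributed, so the error is continuous in $f\in\mathbb L_2$ in mean square. It thus suffices to bound each $\mathbb E|\hat\varepsilon(\xi)|^2$.

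Fix $\xi\ne0$, and put $\nu(p)=N^{-1}\sum_ie^{-2\pi\mathrm ip\cdot x_i}-\mathbf 1_{p=0}$. Iterating (12) and using $\overline{\nu(p)}=\nu(-p)$ gives

$$|\hat\eta_j(\xi)|^2=\sum\ \prod_{l=1}^{2j}\nu(p_l-p_{l-1}).\tag{19}$$

Here $p_0=p_{2j}=0$ and $p_j=\xi$. Each of the other $2j-2$ variables $p_l$ ranges over $S_{\min(l,2j-l)}$.

**Step 2: cumulants.** We recall the cumulant formula for DPPs [Sos02]. The joint cumulant of the linear statistics of bounded functions $\phi_1,\dots,\phi_n$ is

$$\sum_{r=1}^n\frac{(-1)^{r-1}}r\sum_{(B_1,\dots,B_r)}\operatorname{Tr}\big(\phi_{B_1}P\cdots\phi_{B_r}P\big).$$

The inner sum is over ordered partitions of $\{1,\dots,n\}$ into nonempty blocks, and $\phi_B=\prod_{l\in B}\phi_l$.

For characters, each trace has modulus at most $N$ and vanishes unless the frequencies sum to zero. There are at most $n^n$ ordered partitions. For $n\ge2$, the joint cumulant of $n$ variables $\nu(\cdot)$ is therefore at most $n^nN^{1-n}$ in modulus, and it vanishes unless their arguments sum to zero. The first cumulants are zero.

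**Step 3: counting.** Expand the expectation of (19) in cumulants. There are at most $(2j)^{2j}$ partitions of the $2j$ increments. Only those without singletons contribute, so they have $c\le j$ blocks. For such a partition, each term is at most $(2j)^{2j}N^{c-2j}$ in modulus. It vanishes unless the increments in every block sum to zero.

To count the solutions of these equations, form a multigraph whose vertices are the blocks. Each of the $2j-2$ variables $p_l$ is an edge joining the blocks of increments $l$ and $l+1$. It enters the equations of these two blocks with opposite signs.

The graph is covered by two walks, through increments $1,\dots,j$ and $j+1,\dots,2j$. If they shared no block, adding the equations of the blocks on the first walk would give $\xi=0$. So the graph is connected whenever a solution exists.

Choose a spanning tree. Peeling off its leaves shows that its $c-1$ variables are determined by the other $F=2j-1-c\ge j-1$ variables. The variable $p_l$ has at most $N2^{-\min(l,2j-l)}$ possible values, and each exponent occurs twice. The number of solutions is thus at most

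$$N^F\,2^{-F(F+1)/4}\le N^{2j-1-c}\,2^{-j(j-1)/4}.$$

Altogether,

$$\mathbb E|\hat\eta_j(\xi)|^2\le\gamma_j^2/N,\qquad\gamma_j^2=(2j)^{4j}\,2^{-j(j-1)/4}.$$

The sequence $\gamma_j$ decays faster than any geometric sequence. Moreover, $\xi_m\notin S_j$ means $2^j>N/m$. By (18),

$$\mathbb E|\hat\varepsilon(\xi_m)|^2\le\frac1N\Big(\sum_{j\ge1,\ 2^j>N/m}\gamma_j\Big)^2\le\frac{C_b}N\min(1,m/N)^b.\qquad∎$$

### A.5 Proof of Proposition 3

Let $\Omega_n[h]$ be the determinant $\Omega$ with $\psi_n$ replaced by $h$. By Cramer's rule, on $\{\Omega\ne0\}$,

$$\hat I(f)\,\Omega=\sum_n\Omega_n[fa_n]=\sum_n\langle fa_n,\psi_n\rangle\,\Omega+\sum_n\Omega_n[h_n],\qquad h_n=(1-P)(fa_n).$$

By Andréief's identity, the inner product of two such normalized determinants is the determinant of the matrix of inner products of their rows. Since $h_n\perp\mathcal H$, the functions $\Omega,\Omega_1[h_1],\dots,\Omega_N[h_N]$ are mutually orthogonal, and $\|\Omega_n[h_n]\|=\|h_n\|$. Both claims now follow from (2). ∎

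### A.6 Proof of Theorem 3

We use two standard facts, with constants independent of $\lambda$.

**(i)** *The function $\lambda^d/\beta$ is bounded in $C^r$ for every $r$.* The operator $\chi(\sqrt\Delta/\lambda)$ is a semiclassical pseudodifferential operator of order $-\infty$, with parameter $1/\lambda$ and principal symbol $\chi(|\xi|)$ [Zwo12, Theorem 14.9]. Integrating its full symbol in $\xi$ shows that $\lambda^{-d}\beta$ converges in $C^\infty$ to a positive constant. For bounded $\lambda$, use $\beta\ge e_1^2=1$.

**(ii)** *For each $r$, $\sum_{\lambda_n\le\lambda}|\nabla^re_n(x)|^2\lesssim\lambda^{d+2r}$.* By duality, this is the bound $\|\nabla^ru\|_\infty\lesssim\lambda^{r+d/2}\|u\|$ on the span of these eigenfunctions. That bound follows from the Gagliardo–Nirenberg inequality and $\|u\|_{H^t}\lesssim\lambda^t\|u\|$.

Since $\Gamma(x,x)=1$, the rule is unbiased. Put $\varphi=\lambda^df/\beta$. By (i), $\|\varphi\|_{H^s}\lesssim\|f\|_{H^s}$. Proposition 3 gives $\operatorname{Var}\hat I(f)\le\lambda^{-2d}\,T(\varphi)^2$, where $T$ is the seminorm

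$$T(u)^2=\sum_{\lambda_n\le\lambda/2}\ \sum_{m>N}\langle ue_n,e_m\rangle^2.$$

By (ii) with $r=0$,

$$T(u)\lesssim\lambda^{d/2}\|u\|.\tag{20}$$

For smooth $u$, let $C_0$ be multiplication by $u$, and set $C_{l+1}=[\Delta,C_l]$. Then

$$\langle C_le_n,e_m\rangle=(\lambda_m^2-\lambda_n^2)^l\,\langle ue_n,e_m\rangle,$$

and $\lambda_m^2-\lambda_n^2\ge3\lambda^2/4$ for the pairs occurring in $T$.

In local coordinates, $C_l$ is a differential operator of order at most $l$. Its coefficients of order $r$ are linear, with smooth coefficients, in the derivatives of $u$ of order at most $2l-r$. Indeed, each commutator raises the order of the operator by at most one, and the total number of derivatives by at most two. Bessel's inequality and (ii) give

$$T(u)\lesssim\lambda^{-2l}\sum_{r=0}^l\lambda^{d/2+r}\,\|u\|_{H^{2l-r}}=\lambda^{d/2}\sum_{t=l}^{2l}\lambda^{-t}\,\|u\|_{H^t}.\tag{21}$$

Choose an integer $l\ge s$, and let $u$ be the spectral projection of $\varphi$ onto frequencies at most $\lambda$. Then $\|\varphi-u\|\lesssim\lambda^{-s}\|\varphi\|_{H^s}$, and $\lambda^{-t}\|u\|_{H^t}\lesssim\lambda^{-s}\|\varphi\|_{H^s}$ for $t\ge s$.

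Applying (20) to $\varphi-u$ and (21) to $u$ gives $T(\varphi)\lesssim\lambda^{d/2-s}\|f\|_{H^s}$. Hence $\operatorname{Var}\hat I(f)\lesssim\lambda^{-d-2s}\|f\|_{H^s}^2$. Weyl's law $\lambda\asymp N^{1/d}$ concludes the proof. ∎

### A.7 Proof of Theorem 4

Since $L$ is odd, $v$ is an even polynomial of degree $L-1$. It satisfies $v(0)=1$ and $|v(t)|\le\min(1,1/(L|t|))$ on $[-1,1]$. So $\Gamma$ is a polynomial of degree at most $q/2$, and $\Gamma(x,x)=1$.

Expand the monomials in $y$ in the basis $(\psi_n)$. This gives $\Gamma(x,y)=\sum_na_n(x)\psi_n(y)$ for all $x$ and all $y$ outside one null set, with $a_n\in\mathcal P_{\lfloor q/2\rfloor}$. By Proposition 3, the rule is unbiased.

For $p\in\mathcal P_{\lfloor q/2\rfloor}$, each product $pa_n$ lies in $\mathcal H$. Proposition 3 then gives

$$\operatorname{Var}\hat I(f)\le\sum_n\|(f-p)a_n\|^2=\int(f-p)^2(x)\int\Gamma(x,y)^2\,\mathrm d\omega(y)\,\mathrm d\omega(x).$$

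Put $r=2\sqrt d/L$. On the cube we have $\Gamma^2\le1$, and $\Gamma^2\le2^{-2dl}$ when $|x-y|>2^lr$. Summing over dyadic shells,

$$\int\Gamma(x,y)^2\,\mathrm d\omega(y)\le Mr^\alpha\Big(1+\sum_{l\ge0}2^{(l+1)\alpha-2dl}\Big)\le(1+2^{d+1})\,Mr^\alpha.$$

Finally, $L\ge\max(1,\,q/(2d)-1)\ge q/(4d)$, so that $r^\alpha\le C_d\,q^{-\alpha}$. ∎
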